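\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\p}{\textup{P}}
\newcommand{\bp}{\mathbf{P}}
\newcommand{\tp}{\mathbb{P}}
\newcommand{\be}{\mathbf{E}}
\newcommand{\cri}{\textup{Cr}}
\newcommand{\heta}{\hat{\eta}}
\newcommand{\sj}{S^{(j)}}
\newcommand{\smj}{S^{(-j)}}
\newcommand{\hs}{\hat{S}_{\alpha}}
\newcommand{\A}{\mathcal{A}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\bf Sure Screening of RaSE: A Short Proof via Random Overwriting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random Subspace Ensemble (RaSE) screening ranks each predictor by how often it belongs to the best member of a group of random subspaces. We give a short proof of the sure screening theorem of Tian and Feng for this method. We fill a group with subspaces that do not cover a given signal, and then overwrite some of them at random with subspaces that do. One conditioning then replaces the conditional distribution lemma, Jensen's inequality and the Chernoff bound of the original argument, and improves a constant from $3/28$ to $1/2$. The original finite-sample bound needs a correction. It holds given any training sample on which the criterion is accurate, but unconditionally it omits the probability of the remaining samples. We show by example that this term is necessary, and we recover the uncorrected bound when the term is small enough.
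\end{abstract}

\noindent{\it Keywords:} Sure screening property; Random subspace method; Coupling; Best-of-$N$ selection; High dimensional data

\section{Introduction}\label{sec:intro}

When predictors far outnumber observations, most of them are often discarded before a model is fitted. Since \citet{fan2008}, the basic requirement on such a step has been the \emph{sure screening property}: a small retained set should contain every signal with probability tending to one. Marginal rankings can fail this requirement when a signal acts only together with other variables. To reach such signals, \citet{tian2023} introduced \emph{RaSE screening}, which builds on the random subspaces of \citet{ho1998}, the groupwise selection of \citet{cannings2017} and the classifier of \citet{tian2021}. Their main result, Theorem 1, is the sure screening property for a general criterion. (We use the numbering of the arXiv version.)

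The difficulty of that theorem lies in bounding from below the probability that the best subspace in a group covers a given signal. The original proof, which is the only one we know of, takes four steps to do so. It derives the joint law of the group given the number of covering subspaces. It conditions on the covering subspaces and applies Jensen's inequality. It conditions again, this time on a non-covering subspace. It then sums over the number of covering subspaces and truncates the sum with a Chernoff bound. The same probability appears in the study of best-of-$N$ sampling, where \citet{dorner2025} express it as an integral over an ROC curve, also by conditioning on the number of good candidates.

Our proof never counts the covering subspaces. We draw a full group of non-covering subspaces and then overwrite each one, independently and with the appropriate probability, by a covering subspace. Given the first round, there is a single score to beat, and every position makes an independent attempt to beat it. The chance of success is at least a product of independent factors, whose expectation is the required bound.

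This has three benefits. First, the four steps become two displayed lines. Second, the bound is stronger and does not depend on the form of the subspace distribution. Third, the training sample stays fixed throughout, which exposes and repairs a gap. The original proof treats the groups as independent although they share one training sample, and the unconditional inequality it states is false in general. We obtain the sure screening property and the model size bound as claimed, with the original constant and exponent, and we determine when the unconditional inequality can be kept.

Several ingredients are borrowed. The passage from one group to the ensemble, by Hoeffding's inequality, a union bound and counting, is that of \citet{tian2023}. Applying Hoeffding's inequality given the data is standard for selection frequencies; see, e.g., \citet{nouraie2026}. Exposure in two rounds is familiar from random graphs \citep{janson2000}. The elementary bound $1-\max_b z_b\ge\prod_b(1-z_b)$ for $z_b\in[0,1]$ has been used by \citet{kulynych2026} to bound the performance of best-of-$N$ sampling from above.

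Section \ref{sec:rase} describes the algorithm. Section \ref{sec:theory} states the key lemma, the theorem and the results on the unconditional bound, and Section \ref{sec:discussion} concludes. The whole proof of the theorem is in Appendices \ref{app:lemma} and \ref{app:theorem}. The rest of the appendix concerns only the correction.

\section{The RaSE Screening Framework}\label{sec:rase}

We observe a training sample $\{(\bm{x}_i,y_i)\}_{i=1}^n$ with $p\ge2$ predictors. The signal set $S^*\subseteq\{1,\ldots,p\}$ is the smallest set of predictors given which the response is independent of the others, and $p^*=|S^*|\ge1$. A \emph{subspace} is a subset of $\{1,\ldots,p\}$ with at most $D$ elements. The sample determines a real-valued criterion $\cri_n$ on subspaces, with small values preferred. Given a distribution $\mathcal{D}$ on subspaces and positive integers $B_1,B_2,N$, vanilla RaSE screening runs as follows.
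\begin{enumerate}
\item Draw $B_1$ groups of $B_2$ subspaces from $\mathcal{D}$, independently of one another and of the sample.
\item In group $b$, select a subspace $S_{b*}$ that minimizes $\cri_n$.
\item Compute $\heta_j=B_1^{-1}\#\{b:j\in S_{b*}\}$ for each $j$, and keep the $N$ variables with the largest $\heta_j$ (all variables if $N\ge p$).
\end{enumerate}
Ties may be broken by any rule. \citet{tian2023} take $\mathcal{D}$ to be \emph{hierarchical uniform}: the size of the subspace is uniform on $\{1,\ldots,D\}$, and the subspace is uniform given its size. We allow a general $\mathcal{D}$.

\section{Theoretical Analysis}\label{sec:theory}

We write $\tp$ for probability over the training sample, $\bp$ and $\be$ for probability and expectation over the algorithm with the sample held fixed, and $\p$ for probability over both. The integer part of $a$ is $[a]$. The relations $a_n\lesssim b_n$ and $a_n\ll b_n$ mean $a_n=O(b_n)$ and $a_n=o(b_n)$, and all limits are taken as $n\to\infty$.

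\subsection{Sure screening property}

For each $j\in S^*$, fix a set $\bar{S}_j\ni j$ and call a subspace \emph{covering} if it contains $\bar{S}_j$. Let $p_j$ be the probability that a draw from $\mathcal{D}$ is covering, and suppose $0<p_j<1$. For the hierarchical uniform distribution this is the original condition $|\bar{S}_j|\le D$. Let $\sj$ and $\smj$ denote a draw from $\mathcal{D}$ conditioned to be covering and non-covering, respectively.

Let $\cri$ be a nonrandom population criterion, and let $\epsilon_n\ge0$ and $c_{1n}\to0$ be such that the event
\[
\A=\Big\{\max_{|S|\le D}|\cri_n(S)-\cri(S)|\le\epsilon_n\Big\}
\]
satisfies $\tp(\A)\ge1-c_{1n}$. Define
\begin{equation}\label{eq:delta}
\delta_j(S)=\bp\big(\cri(S)-\cri(\sj)\le2\epsilon_n\big).
\end{equation}
On $\A$, a gap of more than $2\epsilon_n$ in $\cri$ gives a positive gap in $\cri_n$. So for every sample in $\A$ and every non-covering subspace $S$,
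\begin{equation}\label{eq:beat}
\bp\big(\cri_n(\sj)<\cri_n(S)\big)\ge1-\delta_j(S).
\end{equation}

\begin{remark}\label{rmk:ties}
\citet{tian2023} define $\delta_j$ with a strict inequality, but their proof uses the weak inequality in \eqref{eq:delta}. If, on $\A$, no covering subspace ties in $\cri_n$ with a non-covering one, then \eqref{eq:beat} holds for the strict version too, and so do all our results. Some convention on ties is needed. With $\cri_n=\cri=0$ and $\epsilon_n=0$, the strict version vanishes although the algorithm ignores the data.
\end{remark}

The following lemma is the main step. Put
\[
\lambda_n=B_2\min_{j\in S^*}p_j,\qquad
q_n=\max_{j\in S^*}\be\big[\delta_j(\smj)^{B_2p_j/2}\big].
\]

\begin{lemma}\label{lem:group}
Let $W_{bj}$ be the event that every minimizer of $\cri_n$ in group $b$ contains $\bar{S}_j$. For every sample in $\A$ and every $j\in S^*$,
\[
\bp(W_{bj})\ge(1-q_n)^{B_2}\big(1-e^{-\lambda_n/2}\big).
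\]
\end{lemma}

Assumption 1 of \citet{tian2023} keeps the right side away from zero. We restate it without the requirement $D\to\infty$, which we do not need.

\begin{assumption}\label{asmp}
$B_2\to\infty$, $\liminf\lambda_n>0$ and $\limsup B_2q_n<\infty$.
\end{assumption}

\begin{theorem}[Sure screening property]\label{thm}
Fix $\alpha>1$ and set
\[
c_{2n}=(1-c_{1n})(1-q_n)^{B_2}\big(1-e^{-3\lambda_n/28}\big),\qquad
r_n=p^*\exp\Big\{-2B_1c_{2n}^2\Big(1-\frac1\alpha\Big)^2\Big\}.
\]
Whenever $c_{2n}>0$, let $\hs$ be the output of the algorithm with $N=[\alpha D/c_{2n}]$.
\begin{enumerate}[(i)]
\item For every sample in $\A$, we have $\bp(S^*\subseteq\hs)\ge1-r_n$. Consequently,
\begin{equation}\label{eq:main}
\p(S^*\subseteq\hs)\ge(1-c_{1n})(1-r_n).
\end{equation}
Under Assumption \ref{asmp}, both bounds tend to $1$ if $B_1\gg\log(2p^*)$.
\item Under Assumption \ref{asmp}, $\liminf c_{2n}>0$ and $|\hs|\lesssim D$.
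\end{enumerate}
\end{theorem}

The condition on $B_1$ is the original $B_1\gg\log p^*$, written so that it still means $B_1\to\infty$ when $p^*=1$. We do not require $p^*$ to be fixed.

\begin{remark}
We have kept the original $c_{2n}$ for comparison. The same proof works with $c_{2n}$ replaced by the larger bound of Lemma \ref{lem:group}, which reduces both $N$ and $r_n$. At $\lambda_n=1$, for instance, the last factor rises from about $0.10$ to about $0.39$.
\end{remark}

\subsection{The unconditional bound}

In place of \eqref{eq:main}, Theorem 1 of \citet{tian2023} asserts
\begin{equation}\label{eq:printed}
\p(S^*\subseteq\hs)\ge1-r_n.
\end{equation}
Its proof applies Hoeffding's inequality to $\heta_j$ under $\p$, whereas the selected subspaces are in general independent only given the sample. If \eqref{eq:printed} were true, increasing $B_1$ would drive the error to zero without any new data. The next two results show that $c_{1n}/r_n=1$ is the threshold for its validity.

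\begin{proposition}\label{prop:holds}
Suppose Assumption \ref{asmp} holds, $B_1\to\infty$ and $\limsup c_{1n}/r_n<1$. Then \eqref{eq:printed} holds for all large $n$.
\end{proposition}

\begin{example}\label{ex}
Take $n$ independent observations from $y=x_1+\varepsilon$, where $x_1,\ldots,x_p,\varepsilon$ are independent $N(0,1)$, so that $S^*=\{1\}$. Let $p=B_2=n$ and $D=[\sqrt n]$, let $\mathcal{D}$ be hierarchical uniform, and break ties uniformly at random. With $\hat{k}=\arg\max_k\sum_i x_{ik}y_i$, put
\[
\cri_n(S)=\mathbf{1}(\hat{k}\notin S),\qquad \cri(S)=\mathbf{1}(1\notin S).
\]
Take $\bar{S}_1=\{1\}$ and $\epsilon_n=1/4$. Then $\A=\{\hat{k}=1\}$, and we set $c_{1n}=\tp(\hat{k}\ne1)$.
\end{example}

\begin{proposition}\label{prop:fails}
In Example \ref{ex}, $0<c_{1n}\to0$, and Assumption \ref{asmp} holds for both versions of $\delta_1$ in Remark \ref{rmk:ties}. For every $\alpha>1$ and every sequence $B_1$,
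\[
\p(S^*\not\subseteq\hs)\ge(1-o(1))\,c_{1n}.
\]
Hence \eqref{eq:printed} fails for all large $n$ if $\liminf c_{1n}/r_n>1$, which is the case when $B_1$ grows fast enough.
\end{proposition}

In particular, the term $c_{1n}$ in \eqref{eq:main} cannot be replaced by $\theta c_{1n}$ for any constant $\theta<1$.

\section{Discussion}\label{sec:discussion}

Sure screening for RaSE follows from a coupling within one group and Hoeffding's inequality across groups. The error has two parts: a Monte Carlo error $r_n$, which more groups remove, and a sampling error $c_{1n}$, which they do not.

We have not treated the results of \citet{tian2023} on iterative screening and rank consistency, their Theorems 2 and 3. Their proofs use Hoeffding's inequality in the same way, so the probability bounds there should also be re-examined. Lemma \ref{lem:group} may help with the iterative algorithm, because it allows a general $\mathcal{D}$ and therefore applies to each round given the sample and the earlier rounds.

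\appendix
\section{Proofs}

We quote one result, Theorem 1 of \citet{hoeffding1963}. If $Z\sim\textup{Bin}(B_1,w)$ and $0<a<w\le1$, then
\begin{equation}\label{eq:hoeffding}
\Pr(Z\le aB_1)\le e^{-B_1K(a,w)}\le e^{-2B_1(w-a)^2},
\end{equation}
where $K(a,w)=a\log\frac aw+(1-a)\log\frac{1-a}{1-w}$ and $K(a,1)=\infty$. Theorem \ref{thm} uses only the outer bound.

\subsection{Proof of Lemma \ref{lem:group}}\label{app:lemma}

Write $W=W_{bj}$ and $m=B_2p_j/2$. Generate the group in two rounds. First fill its positions with independent copies $Y_1,\ldots,Y_{B_2}$ of $\smj$. Then overwrite each position, independently with probability $p_j$, by a fresh copy of $\sj$. The final entries are independent with distribution $\mathcal{D}$.

Condition on $Y=(Y_1,\ldots,Y_{B_2})$. Let $Y_*$ minimize $\cri_n$ among the $Y_l$, and put $u=\delta_j(Y_*)$. By \eqref{eq:beat}, each position independently has probability at least $p_j(1-u)$ of receiving a covering subspace that is strictly better than $Y_*$. If any position does, then $W$ occurs, because every non-covering member of the final group is one of the $Y_l$. Hence
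\[
\bp(W^c\mid Y)\le\{1-p_j(1-u)\}^{B_2}\le e^{-2m(1-u)}\le\max\{e^{-m},u^m\}.
\]
The last step is clear for $u\le1/2$, and for $u>1/2$ it follows from $\log(1/u)\le(1-u)/u\le2(1-u)$. Therefore
\[
\bp(W\mid Y)\ge(1-e^{-m})(1-u^m)\ge(1-e^{-m})\prod_{l=1}^{B_2}\big\{1-\delta_j(Y_l)^m\big\},
\]
since all the factors lie in $[0,1]$ and $1-u^m$ is one of them. The factors of the product are independent, each has mean at least $1-q_n$, and $m\ge\lambda_n/2$. Taking expectations proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm}}\label{app:theorem}

Fix a sample in $\A$ and $j\in S^*$, and let $Z_j$ be the number of groups $b$ for which $W_{bj}$ occurs. Then $Z_j\le B_1\heta_j$. Under $\bp$ we have $Z_j\sim\textup{Bin}(B_1,w_j)$, and Lemma \ref{lem:group} gives $w_j\ge c_{2n}$.

Each selected subspace has at most $D$ elements, so $\sum_k\heta_k\le D$. If $j\notin\hs$, then at least $N+1$ terms of this sum are at least $\heta_j$, which gives $\heta_j\le D/(N+1)<c_{2n}/\alpha$. By a union bound and \eqref{eq:hoeffding},
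\begin{equation}\label{eq:union}
\bp(S^*\not\subseteq\hs)\le\sum_{j\in S^*}\bp\big(Z_j\le B_1c_{2n}/\alpha\big)\le r_n.
\end{equation}
Integrating over the samples in $\A$ gives \eqref{eq:main}.

Under Assumption \ref{asmp}, there is a constant $C$ such that, for large $n$, $(1-q_n)^{B_2}\ge(1-C/B_2)^{B_2}\to e^{-C}$. The other two factors of $c_{2n}$ also stay away from zero, so $\liminf c_{2n}>0$. Thus $|\hs|\le\alpha D/c_{2n}\lesssim D$, and $r_n\to0$ when $B_1\gg\log(2p^*)$. \qed

\subsection{Proof of Proposition \ref{prop:holds}}

Put $a=c_{2n}/\alpha$, $t=c_{2n}-a$ and $s=1/2-a$. We use a classical refinement of \eqref{eq:hoeffding} \citep{krafft1969,topsoe2001}, which can be checked directly. Since $1/\{z(1-z)\}\ge4+16(z-1/2)^2$ on $(0,1)$, every $w\in[c_{2n},1]$ satisfies
\begin{align*}
K(a,w)=\int_a^w\frac{z-a}{z(1-z)}\,dz
&\ge\int_0^t v\{4+16(v-s)^2\}\,dv\\
&=2t^2+\frac49t^4+8t^2\Big(s-\frac{2t}3\Big)^2\ge2t^2+\frac49t^4.
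\end{align*}
Apply the first inequality of \eqref{eq:hoeffding} to the sum in \eqref{eq:union}, and add $\tp(\A^c)$. This gives
\[
\p(S^*\not\subseteq\hs)\le c_{1n}+r_ne^{-4B_1t^4/9}.
\]
By Theorem \ref{thm}(ii), $t$ stays away from zero. The right side is therefore $c_{1n}+o(r_n)$, which is at most $r_n$ for large $n$. \qed

\subsection{Proof of Proposition \ref{prop:fails}}

For $k\ne1$, let $T_k=\sum_i(x_{ik}-x_{i1})y_i$. The sample has an everywhere positive density and $\{T_2>0\}$ is a nonempty open set, so $c_{1n}>0$. The summands of $T_k$ are independent, and their common law does not depend on $n$ or $k$. It has mean $-1$ and a finite fourth moment. Markov's inequality gives
\[
\tp(T_k\ge0)\le n^{-4}\,\mathbb{E}(T_k+n)^4=O(n^{-2}),
\]
and a union bound over $k$ gives $c_{1n}=O(1/n)$.

For non-covering $S$ we have $\cri(S)-\cri(S^{(1)})=1>2\epsilon_n$, so $q_n=0$ for both versions of $\delta_1$. Also $p_1=(D+1)/(2p)$, so $\lambda_n=(D+1)/2$. Thus Assumption \ref{asmp} holds, and $N\lesssim D$ by Theorem \ref{thm}(ii).

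Now fix a sample with $\hat{k}\ne1$. The law of $\hs$ under $\bp$ is invariant under the permutations of the variables that fix $\hat{k}$. Hence $\bp(1\in\hs)\le N/(p-1)=O(n^{-1/2})$, whatever $B_1$ is. Integrating over these samples gives
\[
\p(S^*\not\subseteq\hs)\ge\big(1-O(n^{-1/2})\big)\,c_{1n}.
\]
Finally, $c_{1n}$ and $c_{2n}$ are positive and do not depend on $B_1$, so $r_n\le c_{1n}/2$ once $B_1$ is large enough. \qed

\end{document}
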